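# The Price of Decision-Blindness in Contextual Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model for uncertain costs is correctly specified, fitting it without regard to the downstream optimization problem is often thought to lose nothing. We determine how much it can lose. The noise is Gaussian, and the benchmark is the minimax regret over all methods that know the feasible set. For every norm-constrained model of dimension $\nu$, we construct one predictor whose plug-in decisions are within a factor $O(\nu^{1/3})$ of this benchmark, for all polytopes simultaneously and at every sample size. On some models no predictor does better, and ignoring the decision multiplies the required sample size by at least order $\nu^{2/3}$. The sharp factor is $\nu^{1/4}$ for ellipsoidal models and $\nu$ for general convex models. Least squares is suboptimal: it loses $\nu^{1/2}$ on norm-constrained models and an unbounded factor on convex ones. On norm-constrained models, measuring prediction error in a seminorm determined by the feasible set recovers the whole advantage of integration, up to a logarithm.

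## 1. Introduction

In contextual linear optimization (CLO), a decision maker sees features $X\in\mathbb R^p$, picks $z$ in a polytope $\mathcal Z\subset\mathbb R^d$, and pays $Y^\top z$. The best choice minimizes $f^*(X)^\top z$, where $f^*(x)=\mathbb E[Y\mid X=x]$. A policy $\hat\pi$ learned from data has regret
$$
\operatorname{Regret}_{\mathcal Z}(\hat\pi;f^*)=\mathbb E\,\mathbb E_X\Big[f^*(X)^\top\hat\pi(X)-\min_{z\in\mathcal Z}f^*(X)^\top z\Big].
$$
The **estimate-then-optimize (ETO)** approach fits a predictor $\hat f$ without looking at $\mathcal Z$ and uses $\pi_{\hat f}(x)\in\arg\min_{z\in\mathcal Z}\hat f(x)^\top z$. Ties are broken by an arbitrary fixed ordering of the vertices of $\mathcal Z$. **Integrated** methods use $\mathcal Z$ during training.

Hu, Kallus and Mao (2022) found that when $f^*$ lies in the hypothesis class $\mathcal F$, ETO can converge faster than empirical minimization of decision costs. This is often read as saying that integration is mainly a remedy for misspecification (see Wan and Liu 2026). A comparison of two algorithms does not settle that question. We ask how much *any* method can gain from knowing $\mathcal Z$ when the model is right.

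**Assumption 1 (Data).** We observe $Y_i=f^*(X_i)+\sigma\varepsilon_i$ for $i=1,\dots,n$. The $X_i$ are fixed, $\sigma>0$ is known, and the $\varepsilon_i$ are independent $\mathcal N(0,I_d)$. The new feature $X$ has any fixed law $\mathbb P_X$.

**Assumption 2 (Hypothesis class).** $f^*\in\mathcal F$, where $\mathcal F$ is a compact convex set of $\mathbb P_X$-integrable functions with affine dimension $1\le\nu<\infty$.

For a convex class, $\nu$ equals the VC-linear-subgraph dimension of Hu et al. We call $\mathcal F$ *symmetric* if $\mathcal F=-\mathcal F$. The standard example is $\{x\mapsto A\phi(x):\|A\|\le B\}$, for any features $\phi$ and any norm, such as the ridge, lasso or nuclear norm. Section 4 treats nonparametric classes, random designs and non-Gaussian noise.

The benchmark is the minimax regret
$$
R(\mathcal Z)=\inf_{\hat\pi}\ \sup_{f^*\in\mathcal F}\operatorname{Regret}_{\mathcal Z}(\hat\pi;f^*),
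$$
where the infimum is over all randomized maps from data to policies.

**Definition 1.** The *price* of a possibly randomized estimator $\hat f$ on a collection of polytopes is the smallest $\rho\in[1,\infty]$ such that
$$
\sup_{f^*\in\mathcal F}\operatorname{Regret}_{\mathcal Z}(\pi_{\hat f};f^*)\le\rho\,R(\mathcal Z)\quad\text{for every $\mathcal Z$ in the collection.}
$$
By default the collection consists of all polytopes in $\mathbb R^d$.

Our main finding is the following.

> *In a correctly specified norm-constrained model, knowing the decision problem can be worth a factor of order $\nu^{1/3}$ in minimax regret, and it is never worth more.*

The table gives the worst-case price over classes of each type with dimension at most $\nu$. All entries are sharp up to universal constants.

| Hypothesis class | Best decision-blind estimator | Least squares over $\mathcal F$ |
|---|---|---|
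| Linear space (unconstrained, full-rank design) | $1$ | $1$ |
| Centered ellipsoid | $\nu^{1/4}$ | $\nu^{1/2}$ |
| Symmetric convex | $\nu^{1/3}$ | $\nu^{1/2}$ |
| Convex | $\nu$ | $\infty$ |

The first row is essentially known. Throughout, $c,C>0$ are universal constants. Proofs are in the supplement.

### 1.1. Background and Relevant Literature

**Separated and integrated methods.** Elmachtoub and Grigas (2022) developed integrated methods for CLO. Hu et al. (2022) proved fast rates for ETO under a noise condition. Elmachtoub et al. (2023) showed that ETO asymptotically dominates its integrated counterpart in smooth, well-specified problems. In the other direction, Gupta and Rusmevichientong (2021) showed that tuning shrinkage to the decision can help when there are many noisy coefficients.

The closest work is Yang and Yuan (2026), which has no features. When the mean is unconstrained, they show that plugging in the sample mean is minimax up to a universal constant for every feasible set. They also obtain local minimax rates in fixed dimension. We allow arbitrary convex constraints, optimize over all decision-blind estimators, and find the exact dependence on dimension.

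**One estimator for many losses.** Wavelet shrinkage is nearly minimax for a range of losses at once (Donoho et al. 1995). Conflicts between global risk and accuracy for linear functionals were studied by Bickel and Ritov (2003) and Cai et al. (2007). Derumigny and Schmidt-Hieber (2023) prove general bias-variance trade-offs. Our lower bounds for symmetric classes exploit a conflict of this kind.

Omniprediction (Gopalan et al. 2022) and U-calibration (Kleinberg et al. 2023) also seek one forecast for many decision makers. For online forecasting of $K$ outcomes over $T$ rounds, Frongillo et al. (2026) come within a factor $O(K\log T)$ of each loss's own minimax regret. Definition 1 is a statistical criterion of the same type.

**Classification.** Yang (1999) showed that classification and regression have the same minimax rates for many rich function classes. Theorem 5 gives such an equivalence, up to a logarithm, for every symmetric convex class and every polytope.

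### 1.2. A Simple Example

Suppose there are no features and we see $y\sim\mathcal N(f^*,I_{1+N})$. Let $f^*=(f_0,\theta)$ lie in the Euclidean ball of radius $2a$, where $a=N^{1/4}$. Compare the raw estimate $y$ with the shrunken estimate $(y_0,0)$.

In the first problem we choose between $0$ and $(1/2,-v)$, for a unit vector $v$. The raw estimate has regret $O(1)$. The shrunken estimate has regret about $a/2$ at $f^*=(a,av)$.

In the second problem we choose between the point $(-a/2,0)$ and the points $(0,u)$, with $u$ in a fine net of the unit sphere. The shrunken estimate has regret $O(a)$. At $f^*=(a,0)$, the raw estimate sees a spurious gain of about $\sqrt N=a^2$ and gives up a real gain of $a^2/2$.

Each estimate thus loses a factor of order $N^{1/4}$ on one of the problems. We will show that no estimator avoids this loss when $v$ is not known in advance, and that other norms force a larger one.

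## 2. Symmetric (Norm-Constrained) Classes

Let $V=\operatorname{span}\mathcal F$, and write $|\cdot|$ for the Euclidean norm. The vectors $Tf=(f(X_i)/\sigma)_{i\le n}$, $f\in V$, form a subspace of $\mathbb R^{nd}$, which we identify with $\mathbb R^r$. Projecting $(Y_i/\sigma)_{i\le n}$ onto it gives the sufficient statistic
$$
y=Tf^*+\xi,\qquad \xi\sim\mathcal N(0,I_r).
$$
In this section $\mathcal F$ is symmetric, so it is the unit ball of a norm $\|\cdot\|_{\mathcal F}$ on $V$, and $r\le\min\{\nu,nd\}$.

The feasible set defines the seminorm
$$
\|f\|_{\mathcal Z}=\mathbb E_X\max_{z,z'\in\mathcal Z}f(X)^\top(z-z').
$$
Since $\pi_{\hat f}$ is optimal for $\hat f$,
$$
\operatorname{Regret}_{\mathcal Z}(\pi_{\hat f};f^*)\le\mathbb E\|\hat f-f^*\|_{\mathcal Z}.\tag{1}
$$

### 2.1. One Predictor for All Polytopes

We have no formula for $R(\mathcal Z)$. Instead, we give conditions on an estimation error that do not mention $\mathcal Z$ and yet bound the error in terms of $R(\mathcal Z)$.

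**Definition 2.** A random element $D$ of $V$ is *$(s,\lambda)$-sub-Gaussian*, for $s>0$ and $\lambda\ge0$, if
$$
\log\mathbb E\exp(g^\top TD)\le\lambda+s^2|g|^2/2\quad\text{for all }g\in\mathbb R^r.
$$

**Theorem 1.** *Let $D$ be $(s,\lambda)$-sub-Gaussian, let $t\ge\max\{2s,\mathbb E\|D\|_{\mathcal F}\}$, and let $k\ge1$ be an integer. Then for every polytope $\mathcal Z$,*
$$
\mathbb E\|D\|_{\mathcal Z}\le32\Big(kt+s\sqrt\lambda+s\sqrt r\,(s/t)^k\Big)R(\mathcal Z).
$$

The proof rescales the error and uses it as a prior on $f^*$. A method with small regret under this prior forces the posterior mean to be almost as large as the prior draw in $\|\cdot\|_{\mathcal Z}$. Sub-Gaussianity forces the posterior mean to be much smaller on the design. After $k$ repetitions, a two-point bound applies.

To use Theorem 1, we need an estimator whose error is sub-Gaussian at *every* $f^*$. A posterior mean has this property on average over its prior. We make the property uniform by centering the prior at random.

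**Definition 3 (Randomly centered posterior mean).** Let $\lambda=\nu^{2/3}$, and let $q$ be the density on $V$ proportional to $e^{-\lambda\|f\|_{\mathcal F}}$. Draw $W\sim q$ independently of the data. Let $\hat f$ be the mean of the density proportional to
$$
f\mapsto\exp\Big(-\tfrac12|y-Tf|^2-\lambda\|f-W\|_{\mathcal F}\Big).
$$

Both densities are log-concave, and neither depends on $\mathcal Z$ or $\mathbb P_X$. The density $q$ and its stability under shifts come from the $K$-norm mechanism of Hardt and Talwar (2010) in differential privacy.

**Theorem 2.** *For every symmetric $\mathcal F$, the estimator of Definition 3 satisfies*
$$
\operatorname{Regret}_{\mathcal Z}(\pi_{\hat f};f^*)\le\mathbb E\|\hat f-f^*\|_{\mathcal Z}\le300\,\nu^{1/3}R(\mathcal Z)
$$
*for all $f^*\in\mathcal F$ and all polytopes $\mathcal Z$.*

By Jensen's inequality, averaging $\hat f$ over $W$ gives a deterministic estimator with the same guarantee.

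### 2.2. A Matching Lower Bound

**Theorem 3.** *Fix $n$, $\sigma$ and integers $\nu,M\ge2$, and let $d=\nu$.*

*(a) There are a symmetric class of dimension at most $\nu$ and a list of at most $M$ polytopes on which every estimator has price at least $c\min\{\nu^{1/3},\sqrt{\log M}\}$.*

*(b) For an $\ell_1$ ball of suitable radius, every estimator has price at least $c(\nu/\log\nu)^{1/3}$.*

These classes consist of constant functions, so the result holds for any design. The estimator need not take values in $\mathcal F$. The failures occur at instances with a unique optimal vertex.

Part (a), with $M$ large, also bounds sample sizes. Suppose a decision-blind estimator using $mn$ observations matches the $n$-observation benchmark for every $\mathcal Z$. Dividing an $n$-observation sample mean by $\sqrt m$ simulates an $mn$-observation sample mean at $f^*/\sqrt m\in\mathcal F$. This yields an estimator with price at most $\sqrt m$. Hence $m\ge c\,\nu^{2/3}$.

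### 2.3. Ellipsoids and Least Squares

**Theorem 4.**

*(a) If $\mathcal F$ is a centered ellipsoid, some estimator has price at most $C\nu^{1/4}$. For a Euclidean ball of suitable radius, every estimator has price at least $c\nu^{1/4}$.*

*(b) Least squares over any symmetric $\mathcal F$ has price at most $16\sqrt\nu$. For some centered ellipsoid its price is at least $c\sqrt\nu$.*

*(c) If $\mathcal F$ is replaced by all of $V$ and $T$ is injective, least squares has price at most $7$.*

Part (c) is the contextual form of Proposition 2.1 of Yang and Yuan (2026).

### 2.4. Partial Knowledge of the Decision Problem

Suppose we know that the feasible set will be one of $M$ given polytopes.

**Theorem 5.** *For any symmetric $\mathcal F$ and polytopes $\mathcal Z_1,\dots,\mathcal Z_M$, there is an estimator such that, for all $j$,*
$$
\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_{\mathcal Z_j}\le C\big(\log(r+2)+\sqrt{\log M}\big)R(\mathcal Z_j).
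$$
*In particular, for every polytope,*
$$
R(\mathcal Z)\le\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_{\mathcal Z}\le C\log(r+2)\,R(\mathcal Z).\tag{2}
$$

By Theorems 2, 3 and 5, the worst-case price of serving $M$ problems with one predictor has order $\min\{\nu^{1/3},\sqrt{\log M}\}$, up to an additive $O(\log(\nu+2))$. The equivalence (2) also controls the price when $\nu$ is much larger than $d$.

**Corollary 1.** *For every symmetric $\mathcal F$, some estimator has price at most $Cd\log(nd+2)$.*

## 3. General Convex Classes

Without symmetry, a class can encode sign constraints or describe a small neighborhood of a given instance. The benchmark can then be far smaller than the prediction error, so (1) is no longer enough. The best price is nonetheless bounded in terms of $\nu$.

**Theorem 6.** *Let $\mathcal F$ satisfy Assumption 2, and let $\bar f$ be a least squares estimate over $\mathcal F$.*

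*(a) The centroid of $\{f\in\mathcal F:|T(f-\bar f)|\le\sqrt\nu\}$ has price at most $C\nu$.*

*(b) For each $\nu$ there is a convex class on which every estimator has price at least $c\nu$.*

*(c) There is a convex class with $\nu=1$ on which $\bar f$ has infinite price.*

For fixed $\nu$, part (a) says that one decision-blind estimator attains the minimax rate in $n$ for every polytope, however fast that rate is.

## 4. Beyond the Basic Model

Theorem 2 extends in three separate directions.

**Proposition 1.**

*(a) (Nonparametric classes.) Let $\mathcal F$ be any symmetric convex class of $\mathbb P_X$-integrable functions, possibly infinite-dimensional, that is bounded on the design points. Then some estimator has price at most $C(nd)^{1/3}$.*

*(b) (Random design.) Let $\mathcal F$ be symmetric and let the $X_i$ be independent draws from $\mathbb P_X$. Suppose that $\sup_x|f(x)|^2\le\kappa\,\mathbb E|f(X)|^2$ on $V$, that $\mathbb E|f(X)|^2\le1$ on $\mathcal F$, and that $n\ge8\kappa\log(\nu(1+\sqrt n/\sigma))$. Then Theorem 2 holds, with another universal constant, when regret also averages over the design and $R$ is defined from that regret.*

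*(c) (Non-Gaussian noise.) Suppose the law of $\xi$ is within $2$-Wasserstein distance $\nu^{1/3}$ of $\mathcal N(0,I_r)$. Then Theorem 2 holds with another universal constant, where $R$ remains the Gaussian benchmark.*

The first condition in (b) is a form of the recovery assumption of Hu et al. (2022). In (c), $R$ is a lower bound on the minimax regret over any family of noise laws containing the Gaussian.

## 5. Considerations for Choosing How Much to Integrate

**Regularization.** In Theorem 3, the decision-aware rules that win are plug-ins with either no shrinkage or complete shrinkage. Comparing two options calls for low bias. Searching among very many options calls for low variance. Under correct specification, integration can therefore help simply by choosing how much to regularize.

**The loss function.** Decision regret is a nonconvex function of the prediction. By (2), any estimator that is nearly minimax for the convex loss $\|\cdot\|_{\mathcal Z}$ is within a logarithmic factor of the best end-to-end method. This is a statistical statement, and we do not claim that such an estimator is easy to compute.

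**Fast rates.** The estimator of Definition 3 keeps the fast rates of ETO. Suppose $\sup_x|f(x)|^2\le\kappa n^{-1}\sum_i|f(X_i)|^2$ on $V$. Then (5) below and the proof of Theorem 2 give
$$
\mathbb P\big(|\hat f(x)-f^*(x)|\ge\delta\big)\le\exp\big(1-n\delta^2/(32\kappa\sigma^2\nu)\big).
$$
This is the tail condition in Theorem 8 of Hu et al. (2022). Under their noise condition with exponent $\alpha$, the regret is $O\big((\kappa\sigma^2\nu/n)^{(1+\alpha)/2}\big)$.

**Scope.** Our lower bounds are worst cases over classes and polytopes. They use $d$ of order $\nu$ and classes whose radius scales with $\sigma/\sqrt n$, so that the constraint matters statistically. They are consistent with results favoring ETO at a fixed interior parameter as $n\to\infty$.

## 6. Concluding Remarks

Correct specification does not remove the value of integrating estimation and optimization. For convex models it limits that value to a power of the dimension, and the exponent depends on the shape of the constraint.

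Three questions remain open. For symmetric classes of unrestricted dimension, the worst-case price lies between orders $d^{1/3}$ and $d\log(nd+2)$. We do not know whether the logarithm in (2) is needed. Finally, restricting the benchmark to instances that satisfy a noise condition generally gives a nonconvex class, which our upper bounds do not cover.

---

# Supplemental Material

## A. Proofs

### A.1. Preliminaries and Definitions

Fix $\mathcal Z$ and write
$$
R=R(\mathcal Z),\qquad\langle f,\pi\rangle=\mathbb E_Xf(X)^\top\pi(X),\qquad\psi(f)=\min_\pi\langle f,\pi\rangle.
$$
Then $\|f\|_{\mathcal Z}=-\psi(f)-\psi(-f)$. The first two lemmas are standard Bayes lower bounds. Versions without features appear in Yang and Yuan (2026).

**Lemma 1.** *If $f,f'\in\mathcal F$, $|T(f-f')|\le1$ and $w\in[0,1]$, then*
$$
\psi(wf+(1-w)f')-w\psi(f)-(1-w)\psi(f')\le2R.\tag{3}
$$
*If $\mathcal F$ is symmetric, then for all $f\in V$,*
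$$
\|f\|_{\mathcal Z}\le\big(4\|f\|_{\mathcal F}+8|Tf|\big)R.\tag{4}
$$

*Proof.* The regrets of any policy at $f$ and $f'$ are nonnegative, and their $w$-weighted average is at least the left side of (3). The two data laws have Kullback–Leibler divergence $|T(f-f')|^2/2\le1/2$. By Pinsker's inequality, the minimum of their densities has integral at least $1/2$. The Bayes regret under weights $(w,1-w)$ is therefore at least half the left side of (3).

Taking $f'=-f$ and $w=1/2$ gives $\|f\|_{\mathcal Z}\le4R$ when $\|f\|_{\mathcal F}\le1$ and $|Tf|\le1/2$. Homogeneity gives (4). ∎

For a random element $F$ of $V$, let $F^+=\mathbb E[F\mid TF+\xi]$, where $\xi$ is an independent standard Gaussian vector.

**Lemma 2.** *Let $\mathcal F$ be symmetric, and let $F\in\mathcal F$ have the same law as $-F$. Then $F^+\in\mathcal F$ has the same law as $-F^+$, and*
$$
\mathbb E\|F\|_{\mathcal Z}\le2R+\mathbb E\|F^+\|_{\mathcal Z}.
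$$

*Proof.* Convexity gives $F^+\in\mathcal F$. The law of $(F,\xi)$ is invariant under negation, so $F^+$ is symmetric. If $f^*=F$, any algorithm satisfies
$$
\mathbb E\langle F,\hat\pi\rangle=\mathbb E\langle F^+,\hat\pi\rangle\ge\mathbb E\psi(F^+).
$$
Hence $R\ge\mathbb E\psi(F^+)-\mathbb E\psi(F)$. By symmetry, $\mathbb E\psi(F)=-\frac12\mathbb E\|F\|_{\mathcal Z}$, and likewise for $F^+$. ∎

The last inequality of the next lemma is a vector form of the information bound of Russo and Zou (2016).

**Lemma 3.** *If $F$ is $(s,\lambda)$-sub-Gaussian, then so is $F^+$, and*
$$
\mathbb E|TF|^2\le s^2(4\lambda+2r),\qquad\mathbb E|TF^+|^2\le s^2\big(2\lambda+\mathbb E|TF|^2\big).
$$

*Proof.* The first claim is conditional Jensen. With an independent $G\sim\mathcal N(0,I_r)$,
$$
\mathbb Ee^{|TF|^2/(4s^2)}=\mathbb Ee^{G^\top TF/(\sqrt2s)}\le e^\lambda\,\mathbb Ee^{|G|^2/4}=e^\lambda2^{r/2}.\tag{5}
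$$
Jensen's inequality gives the bound on $\mathbb E|TF|^2$.

Let $\mathrm{KL}$ be the divergence of the posterior of $F$ from its prior. The Donsker–Varadhan inequality gives $g^\top TF^+\le\mathrm{KL}+\lambda+s^2|g|^2/2$ for all $g$. Taking $g=TF^+/s^2$ yields $|TF^+|^2\le2s^2(\mathrm{KL}+\lambda)$.

Finally, $\mathbb E\,\mathrm{KL}$ is the mutual information between $F$ and the data. It is at most the average divergence of the data law at $F$ from the data law at $0$, which is $\mathbb E|TF|^2/2$. ∎

**Lemma 4.** *For any integrable $F$, the error $F^+-F$ is $(2,0)$-sub-Gaussian.*

*Proof.* We have $T(F^+-F)=\xi-\mathbb E[\xi\mid TF+\xi]$. By Cauchy–Schwarz and conditional Jensen, its moment generating function at $g$ is at most $\big(\mathbb Ee^{2g^\top\xi}\,\mathbb Ee^{-2g^\top\xi}\big)^{1/2}=e^{2|g|^2}$. ∎

### A.2. One Predictor for All Polytopes (Section 2.1)

*Proof of Theorem 1.* We first turn $D$ into a prior on $\mathcal F$. Let $w=\max\{t,\|D\|_{\mathcal F}\}$ and $\bar w=\mathbb Ew\in[t,2t]$. Reweight the law of $D$ by $w/\bar w$. Under the new law, let $F_0$ be $D/w$ times an independent uniform sign. Then $F_0$ is symmetric and lies in $\mathcal F$, and
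$$
\mathbb E\|D\|_{\mathcal Z}=\bar w\,\mathbb E\|F_0\|_{\mathcal Z}\le2t\,\mathbb E\|F_0\|_{\mathcal Z}.
$$

Put $A=g^\top TD$. The power series shows that $w(\cosh(A/w)-1)$ is nonincreasing in $w$. Therefore
$$
\mathbb Ee^{g^\top TF_0}=1+\frac{\mathbb E\big[w(\cosh(A/w)-1)\big]}{\bar w}\le\mathbb E\cosh(A/t).
$$
So $F_0$ is $(b,\lambda)$-sub-Gaussian with $b=s/t\le1/2$.

Define $F_{j+1}=F_j^+$ and $v_j=\mathbb E|TF_j|^2$. Lemma 3 gives $v_0\le b^2(4\lambda+2r)$ and $v_{j+1}\le b^2(2\lambda+v_j)$. By induction,
$$
v_k\le4b^2\lambda+2rb^{2k+2}.
$$
Apply Lemma 2 $k$ times, and then apply (4) to $F_k$:
$$
\mathbb E\|F_0\|_{\mathcal Z}\le\big(2k+4+8\sqrt{v_k}\big)R\le\big(6k+16b\sqrt\lambda+12b^{k+1}\sqrt r\big)R.
$$
Multiplying by $2t$ proves the theorem. ∎

*Proof of Theorem 2.* Let $\mu(v)$ be the posterior mean under the prior $q$ when $v$ is observed. Set $U=f^*-W$. Then $\hat f=W+\mu(y-TW)$, so the error is
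$$
D=\hat f-f^*=\mu(TU+\xi)-U.
$$
If $U$ had density $q$, Lemma 4 would make $D$ $(2,0)$-sub-Gaussian. The actual density of $U$ is $q(u-f^*)$, which is at most $e^\lambda q(u)$ because $\|f^*\|_{\mathcal F}\le1$. Also, $U$ is independent of $\xi$. Hence $D$ is $(2,\lambda)$-sub-Gaussian.

Next we bound $\|D\|_{\mathcal F}$. The posterior given $v$ has density proportional to $e^{-\Psi}$, where $\Psi(u)=\lambda\|u\|_{\mathcal F}+|v-Tu|^2/2$ is convex. For any $u_0$, integration by parts shows that $\nabla\Psi(u)^\top(u-u_0)$ has posterior mean $\nu$. By convexity, $\Psi(u)$ has posterior mean at most $\Psi(u_0)+\nu$. Taking $v=TU+\xi$ and $u_0=U$ gives the pointwise bound
$$
\|\mu(TU+\xi)\|_{\mathcal F}\le\|U\|_{\mathcal F}+\big(\nu+|\xi|^2/2\big)/\lambda.\tag{6}
$$
The variable $\lambda\|W\|_{\mathcal F}$ is Gamma with shape $\nu$, so $\mathbb E\|U\|_{\mathcal F}\le1+\nu/\lambda$. Thus
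$$
\mathbb E\|D\|_{\mathcal F}\le2+3.5\,\nu/\lambda\le6\nu^{1/3}.
$$
Apply Theorem 1 with $s=2$, $t=6\nu^{1/3}$ and $k=1$:
$$
\mathbb E\|D\|_{\mathcal Z}\le32\big(6\nu^{1/3}+2\nu^{1/3}+\tfrac23\nu^{1/6}\big)R\le300\,\nu^{1/3}R.\qquad∎
$$

### A.3. The Lower Bound (Section 2.2)

All our lower bounds use constant functions, identified with vectors $f=(f_0,\theta)\in\mathbb R^{1+N}$. The sample mean is sufficient, and rescaling the class and noise together does not change prices. We may therefore assume that the observation is $y=(y_0,y')\sim\mathcal N(f,I_{1+N})$. We regard $\hat f(X)=(\hat f_0,\hat\theta)$ as a randomized estimate of $f$. We write $[0,z]$ for a line segment.

**Lemma 5.** *Let $\theta$ have a symmetric law with finite support $\Theta$, contained in the sphere of radius $a$ in $\mathbb R^N$. Let $K\supseteq\Theta$ be compact, symmetric and convex. With $y'\sim\mathcal N(\theta,I_N)$, set*
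$$
\chi=a^{-2}\,\mathbb E\max_{u\in K}\mathbb E\big[\,|u^\top\theta|\ \big|\ y'\big].
$$
*Suppose $H\ge a$ and $\{H\}\times\Theta\subseteq\mathcal F\subseteq\mathbb R\times2K$. Then there are $|\Theta|+1$ polytopes on which every estimator has price at least $c\min\{a,1/\chi\}$.*

*Proof.* By enlarging $K$ slightly, which at most doubles $\chi$, we may assume that it is a full-dimensional symmetric polytope. Let $\|\cdot\|_K$ be its norm and $K^\circ$ its polar. Set
$$
\rho=\min\{a/48,\ 1/(400\chi)\},\qquad\tau=42\rho\le H.
$$
We may assume $\rho\ge1$. Suppose that $\hat f$ has price at most $\rho$ on the polytopes below.

*One problem forces the estimate to be small.* Let $\mathcal Z_0$ be the convex hull of $\{0\}\times K^\circ$ and the apex $(-\tau/H,0)$. Plugging in $(y_0,0)$ and using (1) gives $R(\mathcal Z_0)\le4+\tau/H\le5$.

At $f=(H,\theta)$ with $\theta\in\Theta$, every vertex other than the apex has regret at least $\tau-1\ge41\rho$. So $\hat f$ selects the apex with probability at least $7/8$. In that case
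$$
\|\hat\theta\|_K\le\tau\hat f_0/H.\tag{7}
$$

*The other problems force it to correlate with the truth.* For $\theta\in\Theta$, let $\mathcal Z_\theta=[0,z_\theta]$, where $z_\theta=(a^2/(2H),-\theta)$. Plugging in $y$ gives $R(\mathcal Z_\theta)\le|z_\theta|\le2a$.

The cost of $z_\theta$ is $-a^2/2$ at $(H,\theta)$ and $3a^2/2$ at $(H,-\theta)$. At either instance, $\hat f$ selects the wrong vertex with probability at most $4\rho/a\le1/12$. In particular, at $(H,\theta)$, with probability at least $11/12$,
$$
\hat\theta^\top\theta\ge a^2\hat f_0/(2H).\tag{8}
$$

*Ties.* The estimate $\hat f=0$ selects a fixed vertex of $\mathcal Z_\theta$, which is wrong at one of $(H,\pm\theta)$. Averaging over the symmetric law of $\theta$ gives $\mathbb P(\hat f=0)\le\frac12(1+\frac1{12})=\frac{13}{24}$.

With probability at least $1-\frac18-\frac1{12}-\frac{13}{24}=\frac14$, both (7) and (8) hold and $\hat f\ne0$. On this event (7) forces $\hat f_0>0$, and
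$$
u=\frac{H\hat\theta}{\tau\hat f_0}\quad\text{satisfies}\quad u\in K,\quad u^\top\theta\ge\frac{a^2}{2\tau}.
$$
Set $u=0$ whenever this formula does not define a point of $K$. Then $u$ is conditionally independent of $\theta$ given $y'$. It follows that $\chi\ge1/(8\tau)=1/(336\rho)>\chi$, a contradiction. ∎

We will use the following facts about the *cube prior*. Let $\theta$ be uniform on $\{\pm h\}^N$, with $h=a/\sqrt N\le1$. Its posterior is a product measure with mean $\mu_0=(h\tanh(hy'_i))_i$. Let $S_0$ be the posterior mean of $\theta\theta^\top$. Then
$$
S_0\preceq\mu_0\mu_0^\top+h^2I,\qquad\mathbb E|\mu_0|^2\le h^4\,\mathbb E|y'|^2\le2a^4/N.\tag{9}
$$

*Proof of Theorem 3(a).* We may assume $M\ge5e^4$. Let
$$
N=\nu-1,\qquad a=\min\big\{N^{1/3},\tfrac12\sqrt{\log(M/5)}\big\}\ge1,\qquad m=\lceil e^{4a^2}\rceil.
$$
Draw $\theta_1,\dots,\theta_m$ independently from the cube prior. Let $K=\operatorname{conv}\{\pm\theta_j\}$, $H=a$ and $\mathcal F=[-a,a]\times K$. Let $\theta=\pm\theta_J$, with a uniform sign and a uniform index $J$. Since $2m+1\le M$, Lemma 5 reduces the claim to showing that $\chi$ has mean at most $11/a$ over the draw of the $\theta_j$.

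We compare the posterior with the cube posterior by a soft-covering argument in the style of Wyner (1975). Let $\varphi$ be the standard Gaussian density and $p_0$ the density of $y'$ under the cube prior. Define
$$
L_j=\frac{\varphi(y'-\theta_j)+\varphi(y'+\theta_j)}{2p_0(y')},\qquad S=\frac{\sum_jL_j\theta_j\theta_j^\top}{\sum_jL_j}.
$$
Then $S$ is the mean of $\theta\theta^\top$ given $y'$ and all the $\theta_j$.

Let $\mathbb E_0$ refer to the law under which $y'\sim p_0$ is independent of the $\theta_j$. The actual joint law has density $m^{-1}\sum_jL_j$ with respect to it. In Frobenius norm,
$$
\mathbb E\|S-S_0\|=\mathbb E_0\Big\|\frac1m\sum_jL_j\big(\theta_j\theta_j^\top-S_0\big)\Big\|\le2a^2\sqrt{\mathbb E_0L_1^2/m},
$$
because under $\mathbb E_0$ the summands are independent and centered given $y'$.

Jensen's inequality gives $p_0\ge e^{-a^2/2}\varphi$, so $\varphi(y'-\theta_1)/p_0(y')\le e^{\theta_1^\top y'}$. By convexity and symmetry,
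$$
\mathbb E_0L_1^2\le\mathbb E_0\Big(\frac{\varphi(y'-\theta_1)}{p_0(y')}\Big)^2\le\mathbb Ee^{\theta_1^\top(\theta_1+G)}=e^{3a^2/2},
$$
where $G$ is standard Gaussian. Therefore $\mathbb E\|S-S_0\|\le2a^2e^{-5a^2/4}\le1$.

For $u\in K$, (9) gives
$$
\sqrt{u^\top Su}\le|u^\top\mu_0|+ha+a\|S-S_0\|^{1/2}.
$$
Hence $a^2\,\mathbb E\chi\le\mathbb E\max_j|\theta_j^\top\mu_0|+2a$.

The pair $(\theta,y')$ has the same law as under the cube prior, and the $\theta_j$ with $j\ne J$ are independent of it. Using (9), $N\ge a^3$ and $\log(2m)\le6a^2$,
$$
\mathbb E\max_{j\ne J}|\theta_j^\top\mu_0|\le h\sqrt{2\log(2m)}\ \mathbb E|\mu_0|\le5a.
$$
Finally, $\theta^\top\mu_0$ is a sum of independent terms. Its mean is $\mathbb E|\mu_0|^2\le2a$, and its variance is at most $h^2\,\mathbb E|\mu_0|^2\le2$. So $\mathbb E|\theta_J^\top\mu_0|\le4a$. Altogether $\mathbb E\chi\le11/a$. ∎

*Proof of Theorem 3(b).* We may take $N=\nu-1$ large. Let $h=(\log 2N)^{-1/2}$, $\ell=\lceil(h^2N)^{1/3}\rceil$ and $k=\lfloor N/\ell\rfloor$. Form $k$ disjoint blocks of $\ell$ coordinates. Independently in each block, give $\theta$ one entry $\pm h$ with uniform position and sign. All other entries are zero.

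Take $a=h\sqrt k$ and $H=kh$. Let $K\subset\mathbb R^N$ and $\mathcal F\subset\mathbb R^{1+N}$ be the $\ell_1$ balls of radii $kh$ and $2kh$. For $i$ in a block $B$,
$$
\mathbb P(\theta_i\ne0\mid y')=\frac{\cosh(hy'_i)}{\sum_{j\in B}\cosh(hy'_j)}\le\frac{e^{h\|y'\|_\infty}}{\ell}.
$$
Thus $\chi\le\mathbb Ee^{h\|y'\|_\infty}/\ell$. For standard Gaussian $G$, Jensen's inequality gives
$$
\mathbb Ee^{h\|G\|_\infty}\le\big(\mathbb Ee^{\|G\|_\infty/h}\big)^{h^2}\le\big(2Ne^{1/(2h^2)}\big)^{h^2}=e^{3/2}.
$$
So $\chi\le e^{5/2}/\ell$. Both $a$ and $\ell$ have order $(\nu/\log\nu)^{1/3}$, and Lemma 5 applies. ∎

### A.4. Ellipsoids and Least Squares (Section 2.3)

*Proof of Theorem 4.* (a) Choose a $\|\cdot\|_{\mathcal F}$-orthonormal basis $(e_j)$ of $V$ for which the $Te_j$ are orthogonal. Estimate the coefficient of $e_j$ by $y^\top Te_j/|Te_j|^2$ if $|Te_j|\ge\nu^{1/4}$, and by zero otherwise.

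The bias $B$ satisfies $\|B\|_{\mathcal F}\le1$ and $|TB|\le\nu^{1/4}$. The rest of the error $D$ has mean square $\mathcal F$-norm at most $\sqrt\nu$, and its image under $T$ is an orthogonal projection of $\xi$. Hence $\mathbb E\|D\|_{\mathcal F}\le2\nu^{1/4}$, and
$$
\log\mathbb Ee^{g^\top TD}\le\nu^{1/4}|g|+|g|^2/2\le\sqrt\nu/2+|g|^2.
$$
Apply Theorem 1 with $s=\sqrt2$, $\lambda=\sqrt\nu/2$, $t=3\nu^{1/4}$ and $k=1$.

For the lower bound, use the cube prior with $N=\nu-1$ and $H=a=N^{1/4}$. Let $K$ and $\mathcal F$ be Euclidean balls of radii $a$ and $2a$. By (9), $\chi\le(\mathbb E|\mu_0|+h)/a\le3/a$. Apply Lemma 5.

(b) The least squares error has $\|D\|_{\mathcal F}\le2$. It also has $|TD|\le|\xi|$, since projection onto $T\mathcal F$ is nonexpansive. The upper bound follows from (1) and (4).

For the lower bound, take $N=\nu-1$ large, $a=\sqrt N/8$, $H=4\sqrt N$ and
$$
\mathcal F=\{(f_0,\theta):f_0^2/H^2+|\theta|^2/a^2\le2\}.
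$$
Let $f^*=(H,\theta)$ with $|\theta|=a$. With probability at least $1/2$, we have $|y'|\ge0.9\sqrt N$, $\theta^\top y'\le1.1a^2$ and $|\xi|\le2\sqrt N$.

The least squares estimate $\hat\theta$ is a nonnegative multiple of $y'$ with norm at most $\sqrt2a$. On the event above, therefore, $\hat\theta^\top\theta<a^2/4$, while $\hat f_0\ge H-|\xi|\ge H/2$. On the segment $\mathcal Z_\theta$ of Lemma 5, least squares then selects $0$ and loses $a^2/2$. Since $R(\mathcal Z_\theta)\le2a$, its price is at least $a/8$.

(c) The error is $F=T^{-1}\xi$, and $F^+$ has the law of $F/\sqrt2$. The proof of Lemma 2 does not use compactness. It gives $\mathbb E\|F\|_{\mathcal Z}\le2R/(1-2^{-1/2})\le7R$. ∎

### A.5. Partial Knowledge (Section 2.4)

We use the following form of the minimax theorem (Le Cam 1986, Chapter 2). Suppose the experiment is dominated, the action space is compact and metric, and the loss is bounded and continuous in the action. Then a minimax randomized rule exists, and its maximal risk is the supremum of the Bayes risks of finitely supported priors.

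*Proof of Theorem 5.* If $R(\mathcal Z_j)=0$, then $\|\cdot\|_{\mathcal Z_j}$ vanishes on $V$ by (4), and we discard $j$. Consider the decision problem with parameter $(j,f)$, action $\hat f\in\mathcal F$ and loss $\|\hat f-f\|_{\mathcal Z_j}/R(\mathcal Z_j)$.

Fix a prior on $(J,F)$, let $p_j=\mathbb P(J=j)$, and use the estimator $F^+$. Its error $D$ satisfies $\|D\|_{\mathcal F}\le2$ and is $(2,0)$-sub-Gaussian by Lemma 4. Conditionally on $J=j$, it is therefore $(2,\log(1/p_j))$-sub-Gaussian.

Apply Theorem 1 to each conditional law, with $t=4$ and $k=\lceil\log_2(r+2)\rceil$. The Bayes risk is at most
$$
32\sum_jp_j\Big(4k+2\sqrt{\log(1/p_j)}+2\Big)\le32\big(4k+2\sqrt{\log M}+2\big).
$$
The minimax theorem gives the first claim. The case $M=1$ and (1) give (2). ∎

*Proof of Corollary 1.* For $v\in\mathbb R^d$, let $\omega(v)$ be the minimax risk of estimating the function $v^\top f^*$ in $L^1(\mathbb P_X)$. Adding and rescaling estimators shows that $\omega$ is a seminorm. By Auerbach's lemma, applied modulo the kernel of $\omega$, there is a basis $v_1,\dots,v_d$ whose coordinate functionals $c_j$ satisfy $|c_j(v)|\,\omega(v_j)\le\omega(v)$.

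Estimate each $v_j^\top f^*$ with risk at most $2\omega(v_j)$. If $\omega(v_j)=0$, then $R([0,v_j])=0$, and (4) shows that the zero estimate has no risk. These estimates determine $\hat f$, and
$$
\mathbb E\|\hat f-f^*\|_{\mathcal Z}\le2\sum_j\omega(v_j)\max_{z,z'\in\mathcal Z}|c_j(z-z')|\le2d\max_{z,z'\in\mathcal Z}\omega(z-z').
$$
By (2), the last maximum is at most $C\log(r+2)R(\mathcal Z)$. ∎

### A.6. General Convex Classes (Section 3)

*Proof of Theorem 6(a).* Let $S$ be the set in the statement and $\hat f$ its centroid. We bound the regret for each realization of $\xi$.

First we show that the segment from $f^*$ to $\hat f$ can be extended within $\mathcal F$. Minkowski's centroid inequality (Bonnesen and Fenchel 1934) states that $\hat f-S\subseteq\nu(S-\hat f)$. Let $\beta=\max\{1,|\xi|/\sqrt\nu\}$. Since $|T(\bar f-f^*)|\le|\xi|$, the point $f'=\bar f+(f^*-\bar f)/\beta$ lies in $S$. Therefore
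$$
\hat f-f^*=\beta(\hat f-f')+(\beta-1)(\bar f-\hat f)\in2\beta\nu\,(S-\hat f).
$$
So $f_u=f^*+u(\hat f-f^*)$ lies in $\mathcal F$ for $0\le u\le1+1/(2\beta\nu)$.

Let $m=\lceil4\beta\sqrt\nu\rceil$ and $\eta=\min\{1/m,1/(2\beta\nu)\}$. Since $|T(\hat f-f^*)|\le2\beta\sqrt\nu$, inequality (3) applies to $f_u$ and $f_{u'}$ in this range whenever $|u-u'|\le2/m$. Put
$$
\delta_j=\psi(f_{j/m})-\psi(f_{(j-1)/m}),\qquad g=\langle\hat f-f^*,\pi_{\hat f}\rangle.
$$
The realized regret is
$$
\psi(f_1)-g-\psi(f_0)=\sum_{j=1}^m(\delta_j-\delta_m)+(m\delta_m-g).
$$
By (3) with $w=1/2$, we have $\delta_j-\delta_{j+1}\le4R$. So the sum is at most $2m^2R$.

For the last term, note that $\psi(f_{1+\eta})\le\langle f_{1+\eta},\pi_{\hat f}\rangle=\psi(f_1)+\eta g$. Apply (3) to $f_{1-1/m}$ and $f_{1+\eta}$ with $w=m\eta/(1+m\eta)$, for which the mixture is $f_1$. This gives
$$
\frac{\eta}{1+m\eta}\,(m\delta_m-g)\le2R.
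$$
The realized regret is thus at most $(2m^2+4/\eta)R\le C\beta^2\nu R$. Finally, $\mathbb E\beta^2\le3$ because $r\le\nu+1$. ∎

*Proof of Theorem 6(b).* We may take $N=\nu\ge3$. Let $H=100N$ and
$$
\mathcal F=[0,4H]\times\{\theta\in\mathbb R^N:\theta\ge0,\ \mathbf 1^\top\theta=1/4\}.
$$
Write $\theta^\circ=\mathbf 1/(4N)$, and suppose that $\hat f$ has price $\rho\le N$.

Each segment $[0,(0,e_i)]$ has $R=0$. So $\hat\theta\ge0$ almost surely at every instance $(f_0,\theta^\circ)$.

Next consider the polygon with vertices $z_l=(-2l/H,\,4l^2\mathbf 1)$, $l=1,\dots,4$. Their costs are $l^2-2lf_0/H$. Plugging in $(y_0,\theta^\circ)$ shows that $R\le6/H$. Estimates with $\hat\theta=0$ can select at most three vertices, according to the sign of $\hat f_0$. Let $z_l$ be one that they never select. At $f^\circ=(lH,\theta^\circ)$, every other vertex has regret at least $1$. Hence $\mathbb P_{f^\circ}(\hat\theta=0)\le6\rho/H\le0.06$.

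Let $v_i=(0,\,e_i-2\cdot\mathbf 1/N)$. If $\hat\theta$ is nonnegative and nonzero, then $\hat f^\top v_i<0$ for at least half of the indices. So some $i$ has $\mathbb P_{f^\circ}(\hat f^\top v_i<0)\ge0.47$.

The data law at $f=(lH,e_i/4)$ is within total variation $1/8$ of the law at $f^\circ$. The regret at $f$ on $[0,v_i]$ is therefore at least $\frac13\cdot\frac14(1-2/N)$. Always selecting $0$ shows that $R([0,v_i])\le1/(2N)$. Hence $\rho\ge(N-2)/6$. ∎

*Proof of Theorem 6(c).* Let $\mathcal F=\{1\}\times[0,1]$ and $\mathcal Z=[0,(-\epsilon,1)]$. Always selecting $0$ gives $R\le\epsilon$. At $f^*=(1,1)$, least squares returns $(1,0)$ with probability $\mathbb P(\mathcal N(0,1)\le-1)$, and it then loses $1-\epsilon$. Let $\epsilon\to0$. ∎

### A.7. Beyond the Basic Model (Section 4)

*Proof of Proposition 1.* (a) If $r=0$, take $\hat f=0$ and use (4). Otherwise the closure $K$ of $T\mathcal F$ is a symmetric convex body in $\mathbb R^r$, with $r\le nd$. Choose finitely many $f_j\in\mathcal F$ with $\operatorname{conv}\{\pm Tf_j\}\supseteq K/2$.

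Apply Definition 3 to the class $K$ to obtain an estimate $\hat\theta$ of $Tf^*$. Choose $\hat f=\sum_jc_jf_j$ with $T\hat f=\hat\theta$ and $\sum_j|c_j|\le2\|\hat\theta\|_K$.

The finite-dimensional class $\mathcal F'=\operatorname{conv}\{\pm f_j,\pm f^*\}\subseteq\mathcal F$ has minimax regret at most $R$. By the proof of Theorem 2, the error $D=\hat f-f^*$ is $(2,r^{2/3})$-sub-Gaussian, and
$$
\mathbb E\|D\|_{\mathcal F'}\le1+2\big(1+6r^{1/3}\big)\le15r^{1/3}.
$$
Apply Theorem 1 to $\mathcal F'$ with $t=15r^{1/3}$ and $k=1$.

(b) Choose a linear map $\bar T:V\to\mathbb R^\nu$ with $|\bar Tf|^2=n\sigma^{-2}\,\mathbb E|f(X)|^2$. The data laws at $f$ and $f'$ now have divergence $|\bar T(f-f')|^2/2$. Lemmas 1–3 use only this formula and the sign symmetry of the noise. They and Theorem 1 therefore hold with $\bar T$ in place of $T$, where $F^+$ is the posterior mean given a random-design sample.

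Let $\mathcal G$ be the event that $|\bar Tf|^2\le2|Tf|^2$ for all $f\in V$. In an $L^2(\mathbb P_X)$-orthonormal basis, the Gram matrix of the design is a sum of $n$ independent positive semidefinite matrices, each with mean $I$ and norm at most $\kappa$. The matrix Chernoff bound (Tropp 2012) gives
$$
\mathbb P(\mathcal G^c)\le\nu e^{-n/(8\kappa)}\le(1+\sqrt n/\sigma)^{-1}.
$$

Given any design, $\mathbb E\|D\|_{\mathcal F}\le6\nu^{1/3}$. Given a design in $\mathcal G$, the error is $(2\sqrt2,\nu^{2/3})$-sub-Gaussian with respect to $\bar T$, so Theorem 1 gives $\mathbb E\|D\|_{\mathcal Z}\le C\nu^{1/3}R$. On $\mathcal G^c$, (4) gives $\|D\|_{\mathcal Z}\le(4+8\sqrt n/\sigma)\|D\|_{\mathcal F}R$. Averaging over the design proves the claim.

(c) Couple $\xi$ with a standard Gaussian $G$, independently of $W$, so that $\mathbb E|\xi-G|^2\le\nu^{2/3}$. In the notation of Theorem 2, the error differs from the error under Gaussian noise by
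$$
D'=\mu(TU+\xi)-\mu(TU+G).
$$
Since $\mathbb E|\xi|^2\le4\nu$, (6) gives $\mathbb E\|D'\|_{\mathcal F}\le C\nu^{1/3}$.

The Jacobian of $v\mapsto T\mu(v)$ is the posterior covariance of $Tu$. Linear images of log-concave laws are log-concave, so this posterior density is a log-concave function times a Gaussian density with identity covariance. Its covariance is therefore at most $I$ (Brascamp and Lieb 1976). Hence $|TD'|\le|\xi-G|$, and (4) gives $\mathbb E\|D'\|_{\mathcal Z}\le C\nu^{1/3}R$. ∎
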